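\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ab}{{\alpha\beta}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\ck}{\mathsf{t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinite-time statistics of large balanced rotator networks and the range of validity of the Gaussian theory for excitatory and inhibitory units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlation functions of an asynchronous network are measured by following one finite network for a long time, whereas self-consistent theories predict ensemble averages in an infinite network. We determine the limit of such measurements for noise-free rotator networks with several populations. We assume smooth coupling functions, independent balanced couplings with mean square of order $1/N$ and mild size bounds, no self-connections, Gaussian effective frequencies of nonzero width, and uniformly random initial phases. In dense networks a self-generated common input survives as $N\to\infty$, so the limit dynamics is itself random. We prove that this dynamics is mixing at every coupling strength. As a consequence, correlation functions averaged along a single trajectory converge to deterministic limits as the network size and the averaging time diverge. No relation between the two is needed, and the averaging time may be infinite. We apply the result to the balanced excitatory-inhibitory network of Ranft and Lindner. Their differential equations give the exact limit if the connection probability $p$ tends to zero with $pN\ge\log N$. They are not exact for any fixed $0<p<1$, and we compute the discrepancy in the fourth derivative of the noise correlation function in closed form.
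\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators need not fall into step. With dispersed frequencies and disordered couplings they can remain in an \emph{asynchronous state}, in which each unit experiences the others as noise. This is a standard picture of cortical circuits whose strong excitation and inhibition balance \cite{VS96,Ren10}. What is recorded in such a state is an average over time along one trajectory of one network. What a self-consistent theory in the tradition of Ref.~\cite{SCS88} supplies is an ensemble average in an infinite network. One would like to know whether the two agree, and for which theory.

For randomly coupled rotators the prediction is unusually explicit. Van Meegen and Lindner \cite{VL18} obtained one differential equation for the autocorrelation of the network noise. Ranft and Lindner \cite{RL23} extended it to several populations and applied it to excitatory and inhibitory (E-I) units connected with a fixed probability $p$. Their derivation assumes that the state is asynchronous, that cross-correlations can be dropped, and that the noise is Gaussian. The outcome is expected there to become exact for infinite populations. Three lines of earlier work bear on this expectation.

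First, mean-field limits with centered or weakly biased random couplings have been proved for Gaussian disorder \cite{BG95} and for more general disorder \cite{DLZ21,CCM21,Tou26}. A stochastic balanced network is treated in Ref.~\cite{MV24}. These theorems fix a time interval before letting $N\to\infty$. A long simulation takes the limits in the other order.

Secondly, mean couplings of order $N^{-1/2}$ amplify fluctuations of the population activity into a common input of order one. Hayakawa and Fukai \cite{HF20} described this heuristically for rate units: they prescribe the collective variable, treat the resulting output as Gaussian, and then close the loop. Sherf et al.\ \cite{She26} gave a related derivation and noticed that deleting self-connections contributes a drift. We use both ideas. Common noise has been derived rigorously for spiking units whose weights are redrawn at each spike \cite{ELL21}, and an external common noise is known to make the noise in rotator networks non-Gaussian \cite{RL22}. Once the limit is random, its long-time behavior is a separate problem, because the collective variable could lock into a state that depends on the realization. Realization-dependent statistics are in fact reported for rate networks \cite{HF20,She26}.

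A third approach is ergodic theory. A rotator network without self-connections preserves phase-space volume. Small volume-preserving oscillator networks, however, show coexisting regular and chaotic orbits \cite{Pik26}, so ergodicity at finite $N$ cannot be presumed. The infinite network resembles a small system coupled to a Gaussian reservoir \cite{JP98}, with the difference that the covariance of the reservoir depends on the whole path of the system.

Here we solve the long-time problem under assumptions (A1)--(A3) below. They require independent balanced couplings, Gaussian effective frequencies of nonzero width, and uniformly random initial phases. They do not restrict the coupling strength. We show that the limit dynamics is mixing (Theorem~\ref{th:mix}). It follows that time averages in one finite network converge to deterministic limits for every diverging averaging time, including an infinite one (Theorem~\ref{th:avg}). For the E-I network, these limits obey the equations of Ref.~\cite{RL23} if $p\to0$ with $pN\ge\log N$, and they violate them for each fixed $0<p<1$ (Theorem~\ref{th:EI}).

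The central step is an infinitesimal version of Hopf's argument, combined with a device of Babillot \cite{Bab02}. A perturbation of the initial state can be compensated by collective phase kicks, either in the future or in the past. The required kicks decay like a Gaussian in time because the units dephase. We show that the response to a kick grows more slowly than this. Comparing the two compensations then rules out any lasting memory.

Sec.~\ref{sec:general} builds the theory for several populations, from the model to the result on time averages. Sec.~\ref{sec:EI} treats the E-I network, and Sec.~\ref{sec:end} lists what remains open.

\section{Exact theory for several populations}
\label{sec:general}

\subsection{Model and assumptions}

The units $m=1,\dots,N$ form $P$ populations $\N_\alpha$ of sizes $N_\alpha$, with $N_\alpha/N\to\nu_\alpha>0$. For $m\in\N_\alpha$,
\begin{equation}
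\dot\theta_m=\Omega_m+\sum_\beta\sum_{n\in\N_\beta}K_{mn}\big[A_0^\ab+f_\ab(\theta_n)\big],
\qquad f_\ab(\theta)=\sum_{l\ne0}A_l^\ab e^{il\theta},
\end{equation}
where the $f_\ab$ are real and smooth. Angular brackets denote the average over all randomness. We assume the following throughout.
\begin{itemize}
\item[(A1)] $K_{mm}=X_{mm}=0$, and $K_{mn}=\mu^N_\ab/\sqrt{N_\beta}+X_{mn}$ for $m\neq n$. The off-diagonal $X_{mn}$ are independent, centered, and identically distributed within each block. Moreover $\mu^N_\ab\to\mu_\ab$, $N_\beta\lr{X_{mn}^2}\to g_\ab^2$ and $N\lr{X_{mn}^4}\to0$. For some constant $C_0$, $\|X\|_{\rm op}\le C_0$ with probability tending to one.
\item[(A2)] The $\Omega_m$ are independent Gaussian variables, independent of $K$, with means $\Omega_0^\alpha$ and variances $\tilde\sigma_\alpha^2\ge0$. For every $\alpha$ the input is balanced and the effective frequencies have nonzero width:
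\[
\sum_\beta\sqrt{N_\beta}\,\mu^N_\ab A_0^\ab=0,\qquad
\sigma_\alpha^2:=\tilde\sigma_\alpha^2+\sum_\beta g_\ab^2(A_0^\ab)^2>0 .
\]
\item[(A3)] The initial phases are independent and uniform, and independent of $K$ and $\Omega$.
\end{itemize}
As in Ref.~\cite{RL23}, we introduce the effective frequency $\omega_m=\Omega_m+\sum_\beta\sum_{n\in\N_\beta}K_{mn}A_0^\ab$, the network noise $\xi_m=\dot\theta_m-\omega_m$, the pointer $x_m=e^{i\theta_m}$, and $\Phi_\alpha(t)=\exp(i\Omega_0^\alpha t-\sigma_\alpha^2t^2/2)$.

Functions act on vectors coordinatewise. For $n\in\N_\beta$ put
\[
f(\theta_n)=\big(f_\ab(\theta_n)\big)_\alpha\in\R^P,\qquad
q(\theta_n)=\big(\sqrt{N/N_\beta}\,\mu^N_\ab f_\ab(\theta_n)\big)_\alpha\in\R^P,
\]
and let $q^\circ(\theta_n)$ be the component $\alpha=\beta$ of $q(\theta_n)$. The prefactors in $q$ converge, and we use the same letter for the limit. For $u\in(\R^P)^N$ and $m\in\N_\alpha$ write $(Xu)_m=\sum_nX_{mn}u_{n,\alpha}$. For $a\in\R^P$ write $(\iota a)_m=a_\alpha$. The model becomes
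\begin{equation}
\label{eq:split}
\dot\theta=\omega+Xf(\theta)-N^{-1/2}q^\circ(\theta)+\iota\,\eta^N(\theta),\qquad
\eta^N(\theta)=N^{-1/2}\sum_nq(\theta_n).
\end{equation}
We call $\eta^N$ the \emph{common input}. The term with $q^\circ$ removes the self-connections.

Since $\dot\theta_m$ does not depend on $\theta_m$, the flow preserves the uniform measure. By (A3) it is therefore stationary for each realization of the network. At a fixed time, $\xi_m$ is a sum of independent centered terms given the network. The two-phase terms of $\dot\xi_m$ are orthogonal unless they involve the same pair of units. Thus $\lr{\xi_m^4}\le C\lr{(\sum_nK_{mn}^2)^2}$ and $\lr{\dot\xi_m^2}\le C\sum_n\lr{K_{mn}^2}\lr{\omega_n^2+\sum_kK_{nk}^2}$. The same computation applies to $\eta^N$, so
\begin{equation}
\label{eq:mom}
\lr{\xi_m^4}+\lr{\dot\xi_m^2}+\lr{|\eta^N|^2}+\lr{|\dot\eta^N|^2}\le C .
\end{equation}
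Positive constants $C,c$ never depend on $N$.

We use four standard results.
\begin{itemize}
\item[(T1)] For Lipschitz $\Psi$ on $[0,2\pi]^N$ with the uniform measure and $k\ge2$, $\|\Psi-\lr\Psi\|_{L^k}\le C\sqrt k\,\|\,|\nabla\Psi|\,\|_{L^k}$. This is the Gaussian inequality of Ref.~\cite{Pis86}, transported by the normal distribution function.
\item[(T2)] A centered Gaussian field with finite entropy integral $\int_0^\infty\sqrt{\log\mathsf N(\eps)}\,d\eps$ has a continuous version, and its expected oscillation is at most $C$ times that integral. Here $\mathsf N$ is the covering number in the $L^2$ metric \cite{Bog98}.
\item[(T3)] If a functional $Z$ of a Gaussian field is $\ell$-Lipschitz under Cameron--Martin shifts, then $\lr{e^{x(Z-\lr Z)}}\le e^{x^2\ell^2/2}$ \cite{Bog98}.
\item[(T4)] A uniformly bounded, uniformly Lipschitz family of convex functions on $[0,1]$ has $\log\mathsf N(\eps)\le C\eps^{-1/2}$ in the uniform norm \cite{Bro76}.
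\end{itemize}

\subsection{Self-consistent equation for the common input}

We first construct a representative rotator. Take a probability space generated by independent variables: a type $\beta$ with law $\nu$, a uniform phase $\vartheta$, and standard normals $\varsigma_0,\varsigma_1,\dots$. Let $\E$ be its expectation, $\E_\alpha$ the expectation given $\beta=\alpha$, and $\mathcal H$ its $L^2$ space. Fix a linear isometry $I$ from $\mathcal H$ into the closed span of $\varsigma_1,\varsigma_2,\dots$. For $u\in\mathcal H^P$ define
\[
\X u=\sum_\alpha1_{\{\beta=\alpha\}}\,I\big(g_\ab\nu_\beta^{-1/2}u_\alpha\big).
\]
This operator stands in for the random matrix, much as in Ref.~\cite{Yan20}. Given the type, its values are jointly Gaussian, centered and independent of $(\vartheta,\varsigma_0)$, with
\begin{equation}
\label{eq:Xcov}
\E_\alpha[\X u\,\X\tilde u]=\sum_\beta g_\ab^2\,\E_\beta[u_\alpha\tilde u_\alpha].
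\end{equation}
In particular $\X$ is bounded from $L^2$ to $L^4$. Put $\Omega=\Omega_0^\beta+\tilde\sigma_\beta\varsigma_0$ and $\omega=\Omega+\X A_0$. Let $\mathcal G$ be the $\sigma$-field generated by the type and by all $\X u$ with $u$ centered on each type. By Eq.~\eqref{eq:Xcov}, given the type, $\vartheta$, $\omega$ and $\mathcal G$ are independent, and $\omega$ has characteristic function $\Phi_\beta$.

We drive this rotator with a prescribed common input, and we also allow time to stop or run backward. A \emph{path} is a Lipschitz map $\gamma=(\ck,\phi):[0,1]\to\R\times\R^P$ with $\gamma(0)=0$. Here $\ck$ is the clock and $\phi$ the accumulated common phase. For $L,n\geq1$, let $\Gamma(L,n)$ be the set of paths with ${\rm Lip}\,\ck\le L$ and ${\rm Lip}\,\phi\le Ln$, in the uniform topology. The equation
\begin{equation}
\label{eq:rep}
d\Theta=[\omega+\X f(\Theta)]\,d\ck+d\phi_\beta,\qquad\Theta(0)=\vartheta,
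\end{equation}
has a Lipschitz right side in $\mathcal H$, and hence a unique solution
\[
\Theta^\gamma=\vartheta+\omega\ck+\phi_\beta+y,\qquad y=\X\textstyle\int f(\Theta)\,d\ck .
\]
Since $\Theta-\vartheta$ is independent of $\vartheta$, $f(\Theta)$ is centered on each type. Therefore $y$ is $\mathcal G$-measurable.

On a separate probability space let $\W$ be the isonormal process on $\mathcal H$, i.e.\ the centered Gaussian family with $\lr{\W(h)\W(\tilde h)}=\E[h\tilde h]$. The output at the end of a path is the $\R^P$-valued Gaussian field
\begin{equation}
\label{eq:V}
V(\gamma)=\W\big(q(\Theta^\gamma(1))\big)+b(\gamma),\qquad
b(\gamma)=-\int_0^1\E\big[q'(\Theta^\gamma(1))\,q^\circ(\Theta^\gamma(r))\big]\,d\ck(r).
\end{equation}
Self-consistency requires that the output equal the input. For $t\in\R$,
\begin{equation}
\label{eq:loop}
\eta(t)=V(\gamma_t),\qquad\gamma_t(r)=\big(rt,\psi(rt)\big),\qquad\psi(t)=\int_0^t\eta(s)\,ds .
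\end{equation}

These definitions can be written in terms of correlation functions. Prescribe two histories $\psi$ and $\tilde\psi$, ending at times $t$ and $s$, and parametrize $y$ by time. With
\[
c_{\beta l}=\Phi_\beta\big(l(t-s)\big)\exp\Big\{il[\psi_\beta(t)-\tilde\psi_\beta(s)]-\tfrac{l^2}2\E_\beta\big[(y(t)-\tilde y(s))^2\big]\Big\},
\]
averaging over $\vartheta$, $\omega$ and $\mathcal G$ gives
\begin{subequations}
\begin{align}
\label{eq:priv}
\E_\alpha[\dot y(t)\dot{\tilde y}(s)]&=\sum_\beta g_\ab^2\sum_{l\ne0}|A_l^\ab|^2c_{\beta l},\\
{\rm Cov}\big(V_\alpha(\gamma_t),V_{\alpha'}(\tilde\gamma_s)\big)&=\sum_\beta\mu_\ab\mu_{\alpha'\beta}\sum_{l\ne0}A_l^\ab A_{-l}^{\alpha'\beta}c_{\beta l},\\
b_\alpha(\gamma_t)&=-\sum_\beta\mu_\ab\mu_{\beta\beta}\sum_{l\ne0}il\,A_l^\ab A_{-l}^{\beta\beta}\int_0^tc_{\beta l}\big|_{\tilde\psi=\psi}\,ds .
\end{align}
\end{subequations}

Call a function $V$ on paths \emph{regular} if it has the following three properties.
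\begin{itemize}
\item[(R1)] It is continuous on each $\Gamma(L,n)$, and $\sup_{\Gamma(L,n)}|V|=o(n)$ for fixed $L$.
\item[(R2)] There is a matrix-valued kernel $\chi$, continuous on each $\Gamma(L,n)\times[0,1]$, such that $\partial_\lambda V(\ck,\phi+\lambda\phi_1)|_{\lambda=0}=\int_0^1\chi(\gamma,s)\,d\phi_1(s)$.
\item[(R3)] Its value is unchanged by nondecreasing piecewise linear reparametrizations, and by deleting a segment together with its immediate retracing.
\end{itemize}

\begin{lemma}
\label{le:reg}
The field \eqref{eq:V} has a regular version. With $C$ independent of $L$ and $n$,
\begin{equation}
\label{eq:sup}
\Big\langle\sup_{\Gamma(L,n)\times[0,1]}(|V|+|\chi|)\Big\rangle\le Ce^{CL}\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
For $r\ge s$ let the row vector $w(r,s)$ solve $dw=\X(f'(\Theta)w)\,d\ck$ with $w(s,s)=(1_{\{\beta=\alpha\}})_\alpha$. It is $\mathcal G$-measurable for the same reason as $y$. Gronwall's inequality gives
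\begin{equation}
\label{eq:w}
\|w(r,s)\|_{L^4}\le C\exp\Big(C\int_s^r|d\ck|\Big).
\end{equation}
On $\Gamma(L,n)$, both $\Theta(r)$ and $w(r,s)$ are $Ce^{CL}$-Lipschitz into $L^4$ for the metric $n|\ck-\tilde\ck|_\infty+|\phi-\tilde\phi|_\infty+|s-\tilde s|$. To see this, subtract the equations and bound products by H\"older's inequality. The integrals against $d(\ck-\tilde\ck)$ have integrands that are $Cne^{CL}$-Lipschitz in $r$, so we integrate them by parts and apply Gronwall's inequality.

The derivative of $\Theta(r)$ in the direction $\phi_1$ is $\int_0^rw(r,s)\,d\phi_1(s)$. Hence the integrated form of (R2) holds almost surely for each $\gamma$ and $\phi_1$, with
\begin{equation}
\label{eq:chi}
\chi(\gamma,s)=\W\big(q'(\Theta^\gamma(1))\,w(1,s)\big)+\chi_b(\gamma,s).
\end{equation}
The deterministic kernel $\chi_b$ comes from differentiating $b$. It is continuous and bounded by $Ce^{CL}$, as is $b$.

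In the $L^2$ metric of the Gaussian parts, the index set has diameter at most $Ce^{CL}$. The entropy bound for Lipschitz functions gives $\log\mathsf N(\eps)\le Cne^{CL}/\eps$. Now (T2) yields continuous versions and Eq.~\eqref{eq:sup}. The identities in (R2) and (R3) extend from countable dense sets by continuity. The bound $o(n)$ follows from Eq.~\eqref{eq:sup} and the Borel--Cantelli lemma along dyadic $n$.
\end{proof}

For regular $V$, Eq.~\eqref{eq:loop} is a Volterra equation. By (R2), $|V(\gamma_t)-V(\tilde\gamma_t)|\le C|\int_0^t|\eta-\tilde\eta|\,ds|$ on bounded sets, and (R1) excludes blow-up. Picard iteration therefore gives a unique continuous solution on $\R$, measurable in $V$.

Write $\gamma*\tilde\gamma$ for $\gamma$ followed by the increments of $\tilde\gamma$, and put
\[
(\T_\gamma V)(\tilde\gamma)=V(\gamma*\tilde\gamma),\qquad S_tV=\T_{\gamma_t}V .
\]
These maps preserve regularity. By (R3) and uniqueness, $S_t$ is a flow and $\eta(t)\circ S_s=\eta(t+s)$. This flow is the dynamics of the infinite network. The \emph{kick} $\T_a$ is the map belonging to the path $r\mapsto(0,ra)$. It advances all phases of population $\alpha$ by $a_\alpha$.

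\subsection{Convergence on bounded time intervals}

We now connect this construction to the network. For a path $\gamma$ and $\eps\in[0,1]$ consider
\begin{equation}
\label{eq:clamp}
d\theta=[\omega+Xf(\theta)-\eps N^{-1/2}q^\circ(\theta)]\,d\ck+\iota\,d\phi .
\end{equation}
Let $V^N(\gamma)$ be the final value of $\eta^N(\theta)$ for $\eps=1$, and $U^N(\gamma)$ the final value for $\eps=0$. By Eq.~\eqref{eq:split}, the common input of the network solves Eq.~\eqref{eq:loop} with $V^N$ in place of $V$.

For $\eps=0$ the flow \eqref{eq:clamp} preserves volume. We denote its solution by $\theta^\gamma$ and its Jacobian from $s$ to $r$ by $\J(r,s)$. Write $(u,v)=N^{-1}\sum_nu_n\cdot v_n$ and $\|u\|^2=(u,u)$, and let $\lr\cdot_0$ be the average over initial phases only. We work on the event $\|X\|_{\rm op}+\|\omega\|\le C$, whose probability tends to one. For paths with bounded Lipschitz constants, the argument of Lemma~\ref{le:reg} gives $\|\J\|_{\rm op}\le C$ and
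\begin{equation}
\label{eq:stab}
\sup_r\|\theta(r)-\tilde\theta(r)\|\le C\big(\|\theta(0)-\tilde\theta(0)\|+|\gamma-\tilde\gamma|_\infty+|\eps-\tilde\eps|N^{-1/2}\big).
\end{equation}

We begin with a law of large numbers. Let $\mathsf a_n$ consist of the type of unit $n$, $\theta_n(0)$ and $\Omega_n$. Starting from bounded Lipschitz functions $\varphi_j$, define $u^j=\varphi_j(\mathsf a,Xu^1,\dots,Xu^{j-1})$. A Lipschitz function of $(\mathsf a,Xu^1,\dots,Xu^k)$ is called \emph{elementary}. Its counterpart in $\mathcal H$ is obtained by substituting $(\beta,\vartheta,\Omega)$ for $\mathsf a$ and $\X$ for $X$. Write $u\rightsquigarrow\bar u$ if, for each $\delta>0$, there is an elementary vector that is within $\delta$ of $u$ with probability tending to one and whose counterpart is within $\delta$ of $\bar u$.

\begin{lemma}
\label{le:lln}
For finitely many vectors $u\rightsquigarrow\bar u$, the joint empirical distribution converges in probability to the law of the counterparts, weakly and with second moments. Moreover $\theta^\gamma(r)\rightsquigarrow\Theta^\gamma(r)$. If $u\rightsquigarrow\bar u$ and $\J$ is a finite product of Jacobians along fixed paths, then in probability
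\begin{equation}
\label{eq:noJ}
\big(q'(\theta^\gamma(1)),\J u\big)\to\E\big[q'(\Theta^\gamma(1))\,\bar u\big].
\end{equation}
\end{lemma}

\begin{proof}
For the first claim it suffices to treat elementary vectors. We use induction on $k$; the case $k=0$ is the ordinary law of large numbers. Fix two units $m,m'$. Let $u^j[\mathbf c]$ be computed with the entries of all $u^j$ at $m,m'$ overwritten by a vector $\mathbf c$ from a fixed cube. The true $u^j$ corresponds to a random $\mathbf c$. For fixed $\mathbf c$, $u^j[\mathbf c]$ is independent of $\mathsf a_m,\mathsf a_{m'}$ and of rows $m,m'$ of $X$. If the matrix without these rows has norm at most $C_0$, it is $C$-Lipschitz in $\mathbf c$ in the \emph{unnormalized} Euclidean norm.

Consequently $(X(u^j[\mathbf c]-u^j[0]))_m$ has conditional variance $O(1/N)$, and it is $C$-Lipschitz in $\mathbf c$ when $\|X\|_{\rm op}\le C_0$. A finite net shows that it tends to zero in probability, uniformly in $\mathbf c$. The empirical covariances of the $u^j[0]$ converge by induction. Lyapunov's central limit theorem, applied to the two rows, shows that the inputs to $m$ and $m'$ become independent Gaussian vectors with covariance \eqref{eq:Xcov}, independent of $\mathsf a_m,\mathsf a_{m'}$. By exchangeability within populations, empirical averages of bounded continuous functions have converging means and vanishing variances. Finally $|(Xu^j)_m|\le|(Xu^j[0])_m|+C$ on our event. The right side has a bounded fourth moment, so second moments converge too.

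The relation $\rightsquigarrow$ is preserved by Lipschitz maps and by limits that are uniform in $N$. Convergence of second moments allows truncation. Hence the relation is also preserved by applying $X$ and $\X$, and by multiplying with bounded Lipschitz functions of such vectors. Euler's scheme for Eqs.~\eqref{eq:clamp} and \eqref{eq:rep} converges uniformly in $N$, so $\theta^\gamma(r)\rightsquigarrow\Theta^\gamma(r)$.

The Picard iterates of $dw=X(f'(\theta)w)\,d\ck$, started at $u$, also converge uniformly in $N$. Each iterate has a counterpart, by induction. Indeed, it is Lipschitz in $r$, so a finite net shows that its entries are square-integrable uniformly in $r$. The Riemann sums defining the next iterate then converge uniformly, with probability tending to one. Thus $\J u=u+Xu'$ with $u'\rightsquigarrow\bar u'$ for some $\bar u'$. The term $\E[q'(\Theta^\gamma(1))\X\bar u']$ vanishes on averaging over $\vartheta$, which proves Eq.~\eqref{eq:noJ}.
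\end{proof}

The common input is $\sqrt N$ times an empirical average, so it needs a finer estimate. Let $\Gamma_R^*$ be the compact set of paths whose derivative has supremum plus total variation at most $R$. Their coordinates are differences of convex Lipschitz functions, so (T4) applies.

\begin{lemma}
\label{le:clt}
For every $R$, $V^N$ converges in law to $V$ in $C(\Gamma_R^*)$.
\end{lemma}

\begin{proof}
Constants may depend on $R$.

\emph{Step 1: Gaussian marginals.} Let $Z=\sum_ja_j\cdot U^N(\gamma^j)$, $q_j=a_j\cdot q$ and $\theta^j=\theta^{\gamma^j}(1)$. Let $Q_j$ be a periodic primitive of $q_j$, and $\J_j$ the Jacobian along $\gamma^j$. Each $\theta^j$ is a uniformly distributed coordinate system on the torus. Following Stein's method (see \cite{Cha09}), we integrate the $j$th term by parts in these coordinates:
\[
\lr{Ze^{i\lambda Z}}_0=i\lambda\lr{\Sigma_Ne^{i\lambda Z}}_0,\qquad
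\Sigma_N=-\sum_{j,k}\big(q_k'(\theta^k),\J_k\J_j^{-1}Q_j(\theta^j)\big).
\]
The variable $\Sigma_N$ is bounded. By Eq.~\eqref{eq:noJ} and an integration by parts in $\vartheta$, it tends to $\Sigma=\E[(\sum_jq_j(\Theta^{\gamma^j}(1)))^2]$. Solving the differential equation for the characteristic function shows that $Z$ is asymptotically centered normal with variance $\Sigma$. So the marginals of $U^N$ converge to those of $V-b$.

\emph{Step 2: the gradient is spread over many units.} Fix one component of $q$. Let $v(r)$ be the gradient of $\sum_nq(\theta_n(1))$ as a function of $\theta(r)$, and let $z=X^{\sf T}v\in(\R^P)^N$. Then
\begin{equation}
\label{eq:adj}
v(r)=q'(\theta(1))+\int_r^1f'(\theta)\cdot z\,d\ck,\qquad \|v\|\leq C,\qquad\nabla U^N(\gamma)=N^{-1/2}v(0).
\end{equation}
The corresponding Hessian is
\[
\mathsf H(r)=\J(1,r)^{\sf T}{\rm diag}\big(q''(\theta(1))\big)\J(1,r)
+\int_r^1\J(s,r)^{\sf T}{\rm diag}\big(f''(\theta(s))\cdot z(s)\big)\J(s,r)\,d\ck(s).
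\]
Its Schatten $4$-norm is at most $CN^{1/4}+C\int_r^1|z(s)|_4\,ds$, where $|\cdot|_4$ is the $\ell^4$ norm.

Because $\theta(r)$ is uniform and $v(r)$ is the gradient of a periodic function, $\lr{z(r)}_0=0$. The gradients of the entries of $z(r)$ are the rows of $X^{\sf T}\mathsf H(r)$. For any matrix, the fourth powers of the row norms sum to at most the fourth power of the Schatten $4$-norm. So (T1) gives $\lr{|z(r)|_4^4}_0\le CN+C\int_r^1\lr{|z(s)|_4^4}_0\,ds$, and therefore $\lr{|z(r)|_4^4}_0\le CN$.

For $M\ge1$, let $\pi_M$ clip entries to $[-M,M]$, and put $D_M=\int_0^1\|z-\pi_Mz\|\,dr$. Since $|x-\pi_Mx|\le x^2/M$, we get $\lr{D_M}_0\le C/M$.

Suppose that a second trajectory and its clock are uniformly within $\delta$ of the first. Subtract the two equations \eqref{eq:adj}. Apart from the Gronwall term and an $O(\delta)$ terminal term, we obtain
\[
\int_r^1[f'(\theta)-f'(\tilde\theta)]\cdot z\,d\tilde\ck+\int_r^1f'(\theta)\cdot z\,d(\ck-\tilde\ck).
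\]
Replacing $z$ by $\pi_Mz$ costs $CD_M$. After that both integrals are $O(M\delta)$, the second by integration by parts. Hence
\begin{equation}
\label{eq:vstab}
\sup_r\|v(r)-\tilde v(r)\|\le C(M\delta+D_M),
\end{equation}
with $D_M$ evaluated on the first trajectory only.

Apply this to two initial conditions and the same path, taking the first in a set of measure at least $1/2$ on which $D_M\le C/M$. By (T1), the Euclidean distance to that set has $L^k$ norm at most $C\sqrt k$. With Eq.~\eqref{eq:stab} we find
\begin{equation}
\label{eq:DM}
\lr{D_M^k}_0^{1/k}\le C/M+CM\sqrt{k/N}.
\end{equation}

\emph{Step 3: equicontinuity.} We have $\lr{U^N(\gamma)}_0=0$. Combine (T1) with Eqs.~\eqref{eq:stab}, \eqref{eq:vstab} and \eqref{eq:DM}, and optimize $M$:
\[
\lr{|U^N(\gamma)-U^N(\tilde\gamma)|^k}_0^{1/k}\le C\sqrt k\,\big(|\gamma-\tilde\gamma|_\infty+\sqrt{k/N}\big)^{1/2}.
\]
Chain along nets of mesh $2^{-j}$, using $k=C2^{j/2}$ at level $j$ as (T4) permits. The expected largest link at that level is at most $C2^{-j/4}+C2^{3j/8}N^{-1/4}$. Stop at mesh $N^{-3/5}$. Below it, Eq.~\eqref{eq:stab} bounds increments by $CN^{-1/10}$. Thus
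\[
\Big\langle\sup_{|\gamma-\tilde\gamma|_\infty\le\delta}|U^N(\gamma)-U^N(\tilde\gamma)|\Big\rangle_0\le C\delta^{1/4}+CN^{-1/40}.
\]
Together with Step 1, this shows that $U^N$ converges in law to $V-b$.

\emph{Step 4: the missing self-connections.} Let $\theta^\eps$ and $v^\eps$ belong to Eq.~\eqref{eq:clamp} with general $\eps$. Differentiating in $\eps$ gives
\[
V^N(\gamma)-U^N(\gamma)=-\int_0^1d\eps\int_0^1\big(v^\eps,q^\circ(\theta^\eps)\big)\,d\ck .
\]
The equation for $v^\eps$ has one extra term, of norm $O(N^{-1/2})$. Put $b^N(\gamma)=-\int_0^1(v,q^\circ(\theta^\gamma))\,d\ck$. For $|\tilde\gamma-\gamma|_\infty\le\delta$, Eqs.~\eqref{eq:stab} and \eqref{eq:vstab} give
\[
|V^N(\tilde\gamma)-U^N(\tilde\gamma)-b^N(\gamma)|\le CM(\delta+N^{-1/2})+CD_M(\gamma).
\]
On a fixed finite $\delta$-net, $b^N\to b$ by Eq.~\eqref{eq:noJ}, and $\lr{\max D_M}_0\le C/M+o(1)$ by Eq.~\eqref{eq:DM}. Take $M=\delta^{-1/2}$, let $N\to\infty$, and then let $\delta\to0$. We obtain $V^N-U^N\to b$ uniformly, in probability.
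\end{proof}

\begin{proposition}
\label{pr:finite}
The law of $V$ is invariant under $S_t$ and $\T_a$. The common input $\eta^N$ converges in law, locally uniformly in time, to the solution $\eta$ of Eq.~\eqref{eq:loop}. Jointly with it, for finitely many distinct units of prescribed types,
\begin{equation}
\label{eq:units}
(\theta_m(0),\omega_m,\xi_m)\Rightarrow(\vartheta_m,\omega_m,\eta_\alpha+\dot y_m),\qquad m\in\N_\alpha .
\end{equation}
Given $\eta$, the variables on the right belong to independent representative rotators of these types, driven by $\psi$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:mom}, $\eta^N$ and $\xi_m$ are tight. For $t$ in a bounded interval, the paths $\gamma^N_t$ built from $\eta^N$ lie in $\Gamma_R^*$ with probability close to one when $R$ is large. By Lemma~\ref{le:clt}, every joint limit of $(V^N,\eta^N)$ satisfies Eq.~\eqref{eq:loop}, and uniqueness identifies it.

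The field $V^N(\gamma_t^N*\cdot)$ is the field $V^N$ of the network started from $\theta(t)$. It therefore has the same law as $V^N$. The same holds after a kick. Both invariances pass to the limit, and they extend to all paths by continuity.

For fixed paths, Lemma~\ref{le:lln} gives the limit of the empirical distribution of the types, initial phases, frequencies and finitely many values of $Xf(\theta)$. By Eq.~\eqref{eq:stab}, the convergence is uniform on $\Gamma^*_R$ and holds for $\eps=1$ too. We may thus insert the random paths $\gamma_t^N$. Exchangeability within populations then gives Eq.~\eqref{eq:units}.
\end{proof}

\subsection{Response of the infinite network to a kick}

From here until Theorem~\ref{th:mix} we work only with the flow $S_t$. We need two kinds of derivative. For $h\in\mathcal H$, the function $\hat h(\gamma)=\E[h\,q(\Theta^\gamma(1))]$ is regular. For a functional $\Psi$ of $V$ put
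\[
\partial_h\Psi=\partial_\lambda\Psi(V+\lambda\hat h)\big|_{\lambda=0},\qquad
B_s\Psi=\partial_a\Psi(S_{-s}\T_aS_sV)\big|_{a=0}.
\]
The first perturbs the initial state; we extend it linearly to complex $h$. The second, a row vector, is the response to a kick at time $s$. Suppose that $\Psi$ is bounded and continuously differentiable along these perturbations, with square-integrable derivatives. Then
\begin{equation}
\label{eq:ibp}
\lr{\partial_h\Psi}=\lr{\W(h)\Psi},\qquad\lr{B_s\Psi}=0 .
\end{equation}
For the first identity, integrate the derivative along the shift and use the Cameron--Martin formula. For the second, do the same along the group $\lambda\mapsto S_{-s}\T_{\lambda a}S_s$, which preserves the measure by Proposition~\ref{pr:finite}.

Fix a path $\gamma'$. Let $Y=V(\gamma')$ and $Y_t=Y\circ S_t=V(\gamma_t*\gamma')$, and define
\[
\rho_Y(t,s)=B_sY_t=\rho_Y(t-s,0)\circ S_s .
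\]
For $s$ between $0$ and $t$, let $\chi_Y(t,s)$ be the kernel of $V$ at $\gamma_t*\gamma'$, taken at the point where $\gamma_t$ has reached time $s$. It is the response to a kick when the later common input is held fixed. The kernel is determined by the field, so (R3) gives $\chi_Y(t,s)=\chi_Y(t-r,s-r)\circ S_r$ for $r$ between $0$ and $s$. For the constant path $\gamma'$ we have $Y_t=\eta(t)$, and we use the subscript $\eta$.

Since the kernel is continuous, the solution of Eq.~\eqref{eq:loop} is continuously differentiable under both perturbations. Linearization gives, with oriented integrals,
\begin{align}
\label{eq:res}
\rho_Y(t,s)&=\chi_Y(t,s)+\int_s^t\chi_Y(t,r)\rho_\eta(r,s)\,dr,\\
\label{eq:duh}
\partial_hY_t&=\hat h(\gamma_t*\gamma')+\int_0^t\rho_Y(t,s)\,\hat h(\gamma_s)\,ds .
\end{align}
To check Eq.~\eqref{eq:duh}, use Eq.~\eqref{eq:res} and Fubini's theorem. They show that its right side solves the linearized equation $\partial_hY_t=\hat h(\gamma_t*\gamma')+\int_0^t\chi_Y(t,r)\,\partial_h\eta(r)\,dr$.

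The response will have to be weighed against the Gaussian decay of $\Phi_\alpha$. A bound $e^{Ct^2}$ would not be enough at strong coupling, so we need the following.

\begin{lemma}
\label{le:growth}
For every $\gamma'$ and $\eps>0$ there is a constant $C_\eps$ such that $\lr{|\rho_Y(t,s)|^2}^{1/2}\le C_\eps e^{\eps(t-s)^2}$ for all $t,s\in\R$.
\end{lemma}

\begin{proof}
By stationarity take $s=0$. We treat $t\ge0$; the estimates for a reversed clock are identical.

\emph{Step 1: size of the path.} Let $n_L=1+\lfloor\sup_{[0,L]}|\eta|\rfloor$. If $n_L=n$, then $\gamma_t\in\Gamma(L,n)$ for $t\le L$, and so $\sup_{\Gamma(L,n)}|V|\ge n-1$. The variance of $V(\gamma)$ is bounded uniformly in $\gamma$. By Eq.~\eqref{eq:sup} and (T3),
\begin{equation}
\label{eq:tail}
{\rm Prob}(n_L=n)\le e^{-cn^2}\qquad\text{for }n\ge Ce^{CL}.
\end{equation}
Likewise the supremum of $|\chi|$ over $\Gamma(L,n)\times[0,1]$ has $L^8$ norm at most $Ce^{CL}\sqrt n$. Summing over the values of $n_L$ with the Cauchy--Schwarz inequality gives
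\begin{equation}
\label{eq:chiY}
\Big\|\sup_{0\le s\le t}|\chi_Y(t,s)|\Big\|_{L^4}\le Ce^{Ct}.
\end{equation}

\emph{Step 2: the kernel averages out over long blocks.} For integers $j\ge1$ define the stationary process
\[
\kappa_j(t)=\Big(\sup_{0\le s\le j}|\chi_\eta(j,s)|\Big)\circ S_{t-j}.
\]
It dominates $|\chi_\eta(t,s)|$ for $0\le t-s\le j$. Put $Z_j=L^{-1}\int_j^{j+L}\kappa_j(t)\,dt$. On the event $n_{j+L}\le n$,
\[
Z_j\le Z_{j,n}:=\sup_{{\rm Lip}\,\psi\le n}\ \frac1L\int_j^{j+L}\sup_{t-j\le s\le t}|\chi_\eta(t,s;\psi)|\,dt,
\]
where the kernel is now evaluated on prescribed histories $\psi$. By Eq.~\eqref{eq:sup}, $\lr{Z_{j,n}}\le Ce^{C(j+L)}\sqrt n$.

Consider the shift of $\W$ by $h$. By Eq.~\eqref{eq:chi}, each entry of the kernel changes by $\E[hu_t]$, where $u_t=q'(\Theta(t))w_t$ for one component of $q$. For any measurable choice of $s=s(t)$ and of a sign, $w_t$ is $\mathcal G$-measurable and has norm at most $Ce^{Cj}$ by Eq.~\eqref{eq:w}. Averaging first over $\vartheta$ and $\omega$ produces a factor $\Phi_\beta(l(t-t'))$ in each harmonic $l\neq0$. Hence $|\E[u_tu_{t'}]|\le Ce^{Cj}e^{-c(t-t')^2}$, uniformly in $\psi$, and
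\[
\frac1L\Big|\int_j^{j+L}\E[hu_t]\,dt\Big|\le Ce^{Cj}L^{-1/2}\|h\|_{\mathcal H}.
\]
So $Z_{j,n}$ is $Ce^{Cj}L^{-1/2}$-Lipschitz, uniformly in $n$.

Choose $C_1$ large, independently of $j$ and $L$. Apply (T3) at the threshold value of $n$ in Eq.~\eqref{eq:tail}, and use the Cauchy--Schwarz inequality for each larger $n$. For $x\ge0$ this gives
\begin{equation}
\label{eq:mgf}
\big\langle\exp(xe^{-C_1j}Z_j)\big\rangle
\le e^{Cx^2/L}\Big(e^{C_Lx}+\sum_ne^{-cn^2/2+C_Lx\sqrt n}\Big)
\le\exp\Big(\frac{Cx^2}L+C_L(1+x^{4/3})\Big).
\end{equation}
Here $C$ is independent of $j$ and $L$, and $C_L$ is independent of $j$.

\emph{Step 3: closing the loop.} Let $\lambda=C_1+1$ and $\kappa=\sum_je^{-\lambda(j-1)}\kappa_j$. Then $|\chi_\eta(t,s)|\le\kappa(t)e^{\lambda(t-s)}$. Eq.~\eqref{eq:res} and Gronwall's inequality give
\[
1+\int_0^t|\rho_\eta(r,0)|\,dr\le\exp\Big(\lambda t+\int_0^t\kappa\,dr\Big).
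\]
If $t$ is a multiple of $L$, then $\int_0^t\kappa\,dr$ is $Ct$ times a convex combination of time translates of the variables $e^{-C_1j}Z_j$. By Jensen's inequality and Eq.~\eqref{eq:mgf},
\[
\Big\langle\exp\Big(4\int_0^t\kappa\,dr\Big)\Big\rangle\le\exp\big(Ct^2/L+C_L(1+t^{4/3})\big).
\]
Monotonicity extends this to all $t$. Insert it and Eq.~\eqref{eq:chiY} into Eq.~\eqref{eq:res}. Since $L$ may be taken as large as we wish, the lemma follows.
\end{proof}

\subsection{Mixing of the infinite network}

\begin{theorem}
\label{th:mix}
Under (A1)--(A3) the flow $S_t$ is mixing: $\lr{G\,\Psi\circ S_t}\to\lr G\lr\Psi$ as $|t|\to\infty$, for all square-integrable functionals $G,\Psi$ of $V$. In particular the common input $\eta$ is a stationary mixing process.
\end{theorem}

\begin{proof}
A \emph{test function} is a bounded function of finitely many values $V(\gamma^j)$ with bounded continuous gradient. Test functions are dense in $L^2$. Fix a centered test function $\Psi$ and write $\Psi_t=\Psi\circ S_t=\mathcal U_t\Psi$.

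\emph{Step 1: a limit in both directions of time.} This step is Babillot's \cite{Bab02}. Suppose that $t_n\to\infty$ and $\mathcal U_{t_n}\to\mathcal A$ in the weak operator topology. By compactness it suffices to prove $\mathcal A\Psi=0$. We have $\lim_m\lim_n\mathcal U_{t_n-t_m}=\mathcal A^*\mathcal A$. A diagonal choice gives $s_n\to\infty$ with $\mathcal U_{s_n}\to\mathcal A^*\mathcal A$. Taking adjoints, $\mathcal U_{-s_n}$ has the same limit. Thus $H=\mathcal A^*\mathcal A\Psi$ is the weak limit of both $\Psi_{s_n}$ and $\Psi_{-s_n}$. These functions are uniformly bounded, so the convergence holds against all of $L^1$. We will show that $H=0$.

\emph{Step 2: perturbations that dephase.} Fix a type $\alpha$, an integer $l\ne0$, and a bounded $\mathcal G$-measurable variable $\upsilon$. For $k\in\R$ let
\begin{equation}
\label{eq:h}
h=1_{\{\beta=\alpha\}}\,\upsilon\,e^{-il\vartheta-ik\omega}.
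\end{equation}
Let $\hat q\in\mathbb C^P$ be the $l$th Fourier coefficient of $q$ on type $\alpha$. Averaging over $\vartheta$ and $\omega$ gives
\begin{equation}
\label{eq:factor}
\hat h(\gamma_s)=\Phi_\alpha(ls-k)\,\zeta(s)\,\hat q,\qquad
\zeta(s)=\nu_\alpha\E_\alpha\big[\upsilon\,e^{il(\psi_\alpha(s)+y(s))}\big].
\end{equation}
The first factor is deterministic. The second is random, bounded, and independent of the parameter $k$. In the same way, $\hat h(\gamma_t*\gamma')\to0$ uniformly in $V$ as $|t|\to\infty$.

By Eq.~\eqref{eq:w}, $|B_s\zeta(s)|\le Ce^{C|s|}|\int_0^s|\rho_\eta(r,s)|\,dr|$. So Lemma~\ref{le:growth} shows that, for each test function $G$ and each $\eps>0$,
\begin{equation}
\label{eq:Bbound}
\|B_s(G\zeta(s))\|_{L^2}\le C_\eps e^{\eps s^2}.
\end{equation}

\emph{Step 3: compensation in the future and in the past.} Define
\[
\mathcal D^\pm\Psi_t=\partial_h\Psi_t-\int_0^{\pm\infty}(B_s\Psi_t)\,\hat h(\gamma_s)\,ds .
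\]
The integral converges in $L^2$ by Lemma~\ref{le:growth} and Eq.~\eqref{eq:factor}. For $Y=V(\gamma')$, Eq.~\eqref{eq:duh} becomes
\[
\mathcal D^\pm Y_t=\hat h(\gamma_t*\gamma')-\int_t^{\pm\infty}\rho_Y(t,s)\,\hat h(\gamma_s)\,ds .
\]
The integrand has $L^2$ norm at most $C_\eps e^{\eps(s-t)^2-cs^2}$. Choosing $\eps<c$, we see that $\mathcal D^\pm Y_t\to0$ as $t\to\pm\infty$. By the chain rule, $\mathcal D^\pm\Psi_t\to0$ as well. On the other hand, Eq.~\eqref{eq:ibp} gives
\[
\lr{G\,\mathcal D^\pm\Psi_t}=\lr{\Psi_t\,[\W(h)G-\partial_hG]}
+\int_0^{\pm\infty}\Phi_\alpha(ls-k)\,\lr{\Psi_t\,B_s(G\zeta(s))}\,\hat q\,ds .
\]
Let $t=\pm s_n\to\pm\infty$, and put $\varphi(s)=\lr{H\,B_s(G\zeta(s))}\hat q$. Dominated convergence, justified by Eq.~\eqref{eq:Bbound}, yields for both signs
\begin{equation}
\label{eq:two}
\lr{H\,[\W(h)G-\partial_hG]}=-\int_0^{\pm\infty}\Phi_\alpha(ls-k)\,\varphi(s)\,ds .
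\end{equation}

\emph{Step 4: comparison.} The left side of Eq.~\eqref{eq:two} does not depend on the sign. Subtract the two identities and use $\Phi_\alpha(ls-k)=\Phi_\alpha(ls)\Phi_\alpha(-k)e^{\sigma_\alpha^2lsk}$:
\[
\int_\R e^{\sigma_\alpha^2lsk}\,\Phi_\alpha(ls)\,\varphi(s)\,ds=0\qquad\text{for all }k\in\R .
\]
The function $\varphi$ does not depend on $k$. By Eq.~\eqref{eq:Bbound}, $\Phi_\alpha(ls)\varphi(s)$ has Gaussian decay. The integral is therefore entire in $k$ and vanishes for imaginary $k$ too. Since $\sigma_\alpha>0$, uniqueness of the Fourier transform gives $\varphi=0$ almost everywhere. Eq.~\eqref{eq:two} reduces to
\begin{equation}
\label{eq:stein}
\lr{H\,\W(h)\,G}=\lr{H\,\partial_hG}.
\end{equation}

\emph{Step 5: conclusion.} Eq.~\eqref{eq:stein} also holds for $l=0$. In that case $\hat h=0$ and $\W(h)$ is independent of $V$, so both sides vanish. The functions \eqref{eq:h} span a dense subspace of the $L^2$ space generated by $\vartheta$, $\omega$ and $\mathcal G$. Both sides of Eq.~\eqref{eq:stein} are continuous in $h$, so it holds on that whole space. In particular it holds for $h=\sum_ja_j\cdot q(\Theta^{\gamma^j}(1))$. For this $h$, $G=e^{i\lambda\W(h)}$ is a test function, and we obtain
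\[
\frac d{d\lambda}\lr{He^{i\lambda\W(h)}}=-\lambda\|h\|_{\mathcal H}^2\lr{He^{i\lambda\W(h)}}.
\]
The value at $\lambda=0$ is $\lr H=0$. So $H$ is orthogonal to all exponentials of finite linear combinations of values of $iV$, and $H=0$. Finally $\|\mathcal A\Psi\|_{L^2}^2=\lr{H\Psi^*}=0$.
\end{proof}

\subsection{Time averages in a finite network}

For an observable $O(t)$ of the finite network write $\overline{O(t)}^{\,T}=T^{-1}\int_0^TO(t)\,dt$. For $T=\infty$ we mean the limit, which exists almost surely by Birkhoff's theorem. In terms of the solution of Eq.~\eqref{eq:loop}, define
\begin{equation}
\label{eq:Cxi}
C^\alpha_\xi(\tau)=\lr{\eta_\alpha(\tau)\eta_\alpha(0)}+\big\langle\E_\alpha[\dot y(\tau)\dot y(0)]\big\rangle,\qquad
\Lambda_\alpha(\tau;\psi)=\tfrac12\E_\alpha[y(\tau)^2].
\end{equation}
We can now state the main result.

\begin{theorem}
\label{th:avg}
Assume (A1)--(A3). Let $T=T_N\in(0,\infty]$ be any sequence tending to infinity. For each fixed lag $\tau$ and distinct units $m\in\N_\alpha$, $n\in\N_\beta$, the following limits hold in $L^1$ as $N\to\infty$:
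\begin{subequations}
\begin{align}
\overline{\xi_m(t+\tau)\xi_m(t)}^{\,T}&\to C_\xi^\alpha(\tau),\\
\label{eq:avgb}
\overline{\xi_m(t+\tau)\xi_n(t)}^{\,T}&\to\lr{\eta_\alpha(\tau)\eta_\beta(0)},\\
\label{eq:avgc}
e^{-i\omega_m\tau}\,\overline{x_m(t+\tau)x_m^*(t)}^{\,T}&\to\big\langle e^{i\psi_\alpha(\tau)-\Lambda_\alpha(\tau;\psi)}\big\rangle,\\
\label{eq:avgd}
\overline{x_m(t+\tau)x_n^*(t)}^{\,T}&\to0 .
\end{align}
\end{subequations}
The first two limits tend to zero as $|\tau|\to\infty$. More generally, take any bounded continuous functional of the noises of finitely many units on a bounded time window. Its time average converges in $L^1$ to its expectation under the law \eqref{eq:units}.
\end{theorem}

\begin{proof}
The limit process $(\eta,\xi_{m_1},\dots,\xi_{m_k})$ of Proposition~\ref{pr:finite} is stationary. We first show that it is mixing. Given $\eta$, the $\dot y_m$ are independent centered Gaussian processes. By Eq.~\eqref{eq:priv} their covariances are at most $Ce^{-c(t-s)^2}$, whatever $\eta$ is. Let $O,O'$ be exponentials of imaginary linear forms in finitely many values of the process. Then
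\[
\lr{O(0)O'(t)\,|\,\eta}-\lr{O(0)\,|\,\eta}\,\lr{O'(t)\,|\,\eta}\to0
\]
uniformly. By joint stationarity $\lr{O'(t)\,|\,\eta}=\lr{O'(0)\,|\,\eta}\circ S_t$. Theorem~\ref{th:mix} now gives mixing, and with it the decay in $\tau$.

Let $O$ be a bounded continuous functional as in the statement, or a product of two noise values. Let $o$ be its mean in the limit process, and $O_N$ the same functional in the network. By Proposition~\ref{pr:finite} and Eq.~\eqref{eq:mom}, for fixed $L$,
\[
\big\langle|\overline{O_N}^{\,L}-o|\big\rangle\to\big\langle|\overline O^{\,L}-o|\big\rangle .
\]
The right side tends to zero as $L\to\infty$, by ergodicity. The finite network is stationary, so cutting $[0,T]$ into blocks of length $L$ gives
\[
\big\langle|\overline{O_N}^{\,T}-o|\big\rangle\le\big\langle|\overline{O_N}^{\,L}-o|\big\rangle+CL/T .
\]
This holds also for $T=\infty$, by the $L^1$ ergodic theorem. Let $N\to\infty$ and then $L\to\infty$. The choice $O=\exp(i\int_0^\tau\xi_m\,dt)$ gives Eq.~\eqref{eq:avgc}.

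For Eq.~\eqref{eq:avgd} take $O(t)=x_m(t+\tau)x_n^*(t)$. In the limit, $\omega_m$ is independent of all noises and of $\omega_n$. Hence $|\lr{O(t)O^*(s)}|\le|\Phi_\alpha(t-s)|$, and $\overline O^{\,L}\to0$ in $L^2$. The same block inequality finishes the proof.
\end{proof}

Thus, with probability tending to one, a single run of a single network yields the statistics of Eq.~\eqref{eq:loop}, however long the run lasts. By Eq.~\eqref{eq:avgd} the pointers are uncorrelated, which is the defining property of the asynchronous state. By Eq.~\eqref{eq:avgb} the inputs need not be.

\begin{corollary}
\label{co:gauss}
Suppose in addition that all $\mu_\ab=0$. Then $C_\xi^\alpha=\ddot\Lambda_\alpha$, and the limit in Eq.~\eqref{eq:avgc} is $e^{-\Lambda_\alpha(\tau)}$, where
\begin{equation}
\label{eq:RL}
\ddot\Lambda_\alpha(\tau)=\sum_\beta g_\ab^2\sum_{l\ne0}|A_l^\ab|^2\,\Phi_\beta(l\tau)\,e^{-l^2\Lambda_\beta(\tau)},\qquad\Lambda_\alpha(0)=\dot\Lambda_\alpha(0)=0 .
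\end{equation}
\end{corollary}

\begin{proof}
Here $V=0$ and $\psi=0$, so the limit noise is the stationary Gaussian process $\dot y$. Therefore $\Lambda_\alpha(\tau)=\int_0^\tau(\tau-t)C_\xi^\alpha(t)\,dt$, and Eq.~\eqref{eq:priv} with $s=0$ is Eq.~\eqref{eq:RL}.
\end{proof}

The equations of Ref.~\cite{RL23} are Eq.~\eqref{eq:RL} with $g_\ab^2+\mu_\ab^2$ in place of $g_\ab^2$. They treat the common input as additional private Gaussian noise. We next test this replacement.

\section{Application to the balanced network of excitatory and inhibitory units}
\label{sec:EI}

Following Ref.~\cite{RL23}, take two populations $E$ and $I$. For $m\ne n$, independently, $K_{mn}=J_\ab/\sqrt{pN_\beta}$ with probability $p$, and $K_{mn}=0$ otherwise. The strengths are $J_{\alpha E}=J_\alpha>0$ and $J_{\alpha I}=-J_\alpha\sqrt{N_E/N_I}$. We have $A_0^\ab=1$, and $f_\ab=f_\beta$ is smooth, centered and not identically zero. The frequencies are Gaussian as in (A2), and the initial phases satisfy (A3). In the limit,
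\[
\mu_\ab=\sqrt p\,J_\ab,\qquad g_\ab^2=(1-p)J_\ab^2,\qquad
\sigma_\alpha^2=\tilde\sigma_\alpha^2+(1-p)J_\alpha^2(1+\nu_E/\nu_I).
\]
For $p<1$ the width $\sigma_\alpha$ is positive even when $\tilde\sigma_\alpha=0$.

\subsection{Sparse and dense connectivity}

Let $C^\alpha_{\rm G}$ be the noise correlation function predicted in Ref.~\cite{RL23}, i.e.\ $\ddot\Lambda_\alpha$ from Eq.~\eqref{eq:RL} with $J_\ab^2$ in place of $g_\ab^2$. Let $a_\beta$ and $d_\beta$ be the averages of $f_\beta^2$ and $(f_\beta')^2$ over the circle. Put $r_E=1$ and $r_I=\nu_E/\nu_I$.

\begin{theorem}
\label{th:EI}
Theorem~\ref{th:avg} applies to this network in both of the following cases.

(i) If $p=p_N\to0$ and $pN\ge\log N$, then $C_\xi^\alpha=C^\alpha_{\rm G}$, and the limit in Eq.~\eqref{eq:avgc} is the predicted $e^{-\Lambda_\alpha(\tau)}$.

(ii) If $0<p<1$ is fixed, then $C_\xi^\alpha\ne C_{\rm G}^\alpha$ for both populations. More precisely,
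\begin{equation}
\label{eq:gap}
\frac{d^4}{d\tau^4}\big(C_\xi^\alpha-C_{\rm G}^\alpha\big)\Big|_{\tau=0}
=5p^2J_\alpha^2\bigg[\Big(\sum_\beta r_\beta d_\beta J_\beta\Omega_0^\beta\Big)^2
+p\Big(\sum_\beta r_\beta a_\beta\Big)\Big(\sum_\beta r_\beta d_\beta J_\beta^2\Big)^2\bigg]>0 .
\end{equation}
\end{theorem}

\begin{proof}
We have $N\lr{X_{mn}^4}=O(1/(pN))$, so only the norm bound in (A1) needs comment. Consider a matrix with independent centered entries bounded by $s_*$, whose variances sum to at most $s^2$ in each row and column. Then ${\rm Prob}(\|X\|_{\rm op}\ge Cs+u)\le2N\exp(-cu^2/s_*^2)$ \cite{BvH16}. Here $s\le C$ and $s_*^2\le C/\log N$, which suffices. Part (i) is now Corollary~\ref{co:gauss}.

For (ii) we use a comparison network. Multiply each $K_{mn}$ by an independent fair sign, set $A_0^\ab=0$, and give the intrinsic frequencies the variances $\sigma_\alpha^2$. By Corollary~\ref{co:gauss} its noise correlation tends to $C^\alpha_{\rm G}$.

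In either network, a time derivative of $\xi_m$ is a finite sum over trees whose vertices are labeled by units. Each vertex $n$ carries one coupling $O(N^{-1/2})$ to its parent, a power of $\omega_n$, and $f$ or one of its derivatives at $\theta_n$. The last factor is centered. In the mean square, every label must therefore occur at least twice. This gives $\lr{\dddot\xi_m^{\,2}}\le C$. It also shows that only terms in which each label occurs exactly twice, and differs from $m$, survive in the limit.

By stationarity, the sixth derivative of $\lr{\xi_m(\tau)\xi_m(0)}$ is then bounded uniformly in $N$. So its fourth derivative at zero, which is $\lr{\ddot\xi_m^2}$, converges to that of the limit. With $f_n=f_\beta(\theta_n)$ for $n\in\N_\beta$,
\begin{align*}
\ddot\xi_m={}&\sum_nK_{mn}\,\omega_n^2f_n''
+\sum_{n,k}K_{mn}K_{nk}\,(2\omega_nf_n''f_k+\omega_kf_n'f_k')\\
&+\sum_{n,k,j}K_{mn}K_{nk}K_{nj}\,f_n''f_kf_j
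+\sum_{n,k,j}K_{mn}K_{nk}K_{kj}\,f_n'f_k'f_j .
\end{align*}
Call the four sums I--IV. Adjacent vertices cannot share a label, because $K_{nn}=0$. The circle averages of $ff'$ and $f'f''$ vanish, and that of $ff''$ is $-d_\beta$. Removing finitely many couplings changes $\omega_n$ by $O(N^{-1/2})$, so frequencies and couplings may be averaged separately in the limit.

Pairings in which every coupling occurs twice have the same limit in both networks. This covers I$\times$I and I$\times$III. The products I$\times$IV and III$\times$IV vanish, because the two factors $f'$ in IV sit on adjacent vertices and have no other partner. The cross terms with II have an odd number of vertices and vanish in the limit. Three kinds of pairing remain, and each exchanges the labels $n$ and $k$ between the two factors.
\begin{itemize}
\item In II$\times$II, the couplings are $K_{mn}K_{mk}K_{nk}K_{kn}$ and the weight is $(4+1)\,\omega_n\omega_k\,d_\beta d_{\beta'}$.
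\item In III$\times$III there are four such pairings. Each has couplings $K_{mn}K_{mk}K_{nk}K_{kn}K_{nj}K_{kj}$ and weight $d_\beta d_{\beta'}a_{\beta''}$.
\item In IV$\times$IV there is one, with the same couplings and weight.
\end{itemize}
Here $\beta,\beta',\beta''$ are the types of $n,k,j$. All couplings in these products are distinct. They average to zero in the comparison network, and to products of means in the E-I network. The left side of Eq.~\eqref{eq:gap} therefore equals
\[
5\sum_{\beta,\beta'}d_\beta d_{\beta'}\,\mu_\ab\mu_{\alpha\beta'}\mu_{\beta\beta'}\mu_{\beta'\beta}
\Big(\Omega_0^\beta\Omega_0^{\beta'}+\sum_{\beta''}a_{\beta''}\mu_{\beta\beta''}\mu_{\beta'\beta''}\Big).
\]
Substituting $\mu_\ab\mu_{\alpha'\beta}=pJ_\alpha J_{\alpha'}r_\beta$ gives Eq.~\eqref{eq:gap}.
\end{proof}

\subsection{Comparison to the Gaussian theory}

The proof shows where the derivation in Ref.~\cite{RL23} loses a term. The extra pairings are cross-correlations between two different presynaptic units $n$ and $k$, each of order $1/N$. There are of order $N^2$ such pairs, and at fixed $p$ each has a mean weight of order $1/N$. Their sum survives although every single cross-correlation vanishes.

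The correction can nevertheless be small. Take $f_E=f_I=\sin$ and the parameters of Fig.~1 of Ref.~\cite{RL23}: $N_E/N_I=4$, $J_E=0.5$, $J_I=2$, $\Omega_0^E=1$, $\Omega_0^I=3$, $\tilde\sigma_\alpha=0$. At $p=0.2$, Eq.~\eqref{eq:gap} amounts to about $0.5\%$ of the fourth derivative of $C_{\rm G}^\alpha$ at zero. This is consistent with the close agreement with simulations reported there. The ratio approaches about $70\%$ as $p\to1$. These figures concern short lags only.

One prediction of Ref.~\cite{RL23} holds exactly at every $0<p<1$. Both terms of $C^\alpha_\xi$ in Eq.~\eqref{eq:Cxi} depend on $\alpha$ only through a factor $J_\alpha^2$. The noise correlation functions of the two populations are therefore proportional.

\section{Summary \& outlook}
\label{sec:end}

Under (A1)--(A3), we have identified what a long simulation of a large rotator network measures. The limit is governed by the self-consistent equation \eqref{eq:loop} for the common input, and it is mixing at every coupling strength. For the observables of Theorem~\ref{th:avg}, the limits of large size and long averaging time can therefore be taken in either order, or together. For the E-I network, the Gaussian equations of Ref.~\cite{RL23} are exact in the sparse regime of Theorem~\ref{th:EI}. At fixed $0<p<1$ they are an approximation.

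The results concern typical initial phases and fixed lags. They do not say that a finite network is ergodic, and they allow exceptional invariant sets of vanishing volume. The proof also gives no rate of mixing. An integrable rate would provide a phase diffusion constant for the dense network.

The Gaussian form of the frequency distribution was used twice in the proof of Theorem~\ref{th:mix}. Its characteristic function decays faster than the response grows, and its translates determine the function $\varphi$. It would be interesting to know whether distributions that dephase more slowly allow a strongly coupled network to lock to its own common input. Couplings that depend on the postsynaptic phase are a further open case, since they generally do not preserve volume.

\end{document}
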